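\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\SW}{S_{\mathrm W}}

\title{Arbitrarily large convergence rates by reordering\\ Wasserstein--Fisher--Rao splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

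\begin{abstract}
Crucinio and Pathiraja observed that solving the Wasserstein (W) and Fisher--Rao (FR) parts of the WFR gradient flow in turn can beat the exact flow. In the Gaussian cases they analyse, the gain is a constant factor in Kullback--Leibler divergence. We determine what the ordering can do to the exponential rate, for every log-Sobolev target whose potential has bounded Hessian. Let $\lambda_1<\lambda_2<\cdots$ be the nonzero eigenvalues of the negative Langevin generator. The exact flow, and each fixed splitting, converges at rate $2+2\lambda_1$ from an open dense set of initial laws. In contrast, for every $k$ and an open dense set of initial laws, rearranging the W and FR time within a finite initial window gives the rate $2+2\lambda_k$. No time and no operator evaluations are added, and no other finite rates occur. The possible speed-up is therefore unbounded for every such target. The rearrangement must be tuned to the instance, but one residual set of initial laws serves all targets and all $k$.
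\end{abstract}

\tableofcontents

\section{Introduction}

Sampling from a density $\pi\propto e^{-V}$ on $\R^d$ can be viewed as minimising the Kullback--Leibler (KL) divergence to $\pi$, and each geometry on probability measures gives a different descent. The Wasserstein geometry gives the law of the Langevin diffusion \cite{JKO}, called the W flow. Its long-time rate is set by a spectral gap, which can be very small for multimodal targets. The Fisher--Rao geometry gives a birth--death equation, called the FR flow. For suitable initial laws its rate does not depend on the target \cite{LLN,LSW}, and KL decays like $e^{-2t}$ \cite{DEP}.

The Wasserstein--Fisher--Rao (WFR) flow runs both mechanisms at once. Domingo-Enrich and Pooladian \cite{DEP} conjectured that the two rates then add, and a bound of additive form for strongly log-concave targets is proved in \cite{CPlog}. Algorithms for this flow apply the two operators in turn \cite{CPsmc}.

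Crucinio and Pathiraja \cite{CP} noticed that the resulting splitting error preserves $\pi$ and can be helpful. For non-degenerate Gaussian pairs they compute the limiting ratio between the divergences of the split and exact dynamics. For log-concave targets they give a covariance condition under which a short W-FR step beats the exact flow. They leave open how to make the improvement as large as possible.

We ask how large it can be. A constant factor in KL saves only a bounded amount of time, and there is a reason to expect nothing more. At $\pi$, the FR operator linearises to a multiple of the identity, which commutes with the W operator, so all orderings have the same linearisation. We show that the ordering can nevertheless raise the exponential rate beyond any bound. Before the dynamics become linear, the ordering acts as a control, and it can remove any finite number of slow eigenmodes. As in \cite{CP}, both operators are evaluated exactly and speed is measured in model time.

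The idea of speeding up relaxation by cancelling slow modes is known. It underlies the strong Mpemba effect \cite{KRHV}, precooling protocols \cite{GR}, bilinear control of parabolic equations \cite{ACU}, and data-based initialisation of Markov chains \cite{KLV}. Those works choose the initial law, a temperature or a potential. Here the initial law, the two operators and the time spent on each are fixed. We also borrow three classical ideas: the quantisation of nonlinear decay rates by the linearised spectrum \cite{FS}, Wa\.zewski's topological shooting \cite{Waz}, and the construction of universal objects by Baire category \cite{GE}.

The results are the following.
\begin{itemize}
\item For an open set of centred bivariate Gaussian pairs, a resonant step size gives one of the two schemes of \cite{CP} a strictly larger rate than the exact flow (Section~\ref{sec:gauss}).
\item For general targets, reordering attains every rate $2+2\lambda_k$ from a generic initial law, whereas the exact flow generically has rate $2+2\lambda_1$. This is our main result, Theorem~\ref{thm:main}.
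\item If $\lambda_1$ is simple, tuning only the step size of the FR-W scheme generically removes the slowest mode (Section~\ref{sec:step}).
\item We bound the attainable rate in terms of the regularity of the initial law. We also show that tempered particle clouds give an unbounded gain with an explicit step size (Section~\ref{sec:fine}).
\end{itemize}

\paragraph*{Notation}
We write $\cD$ for the set of probability densities on $\R^d$, which is complete for the $L^1$ (total variation) distance. The words open, dense and residual refer to this distance. We write $\pi(f)=\int f\,d\pi$, and $\|\cdot\|_q$ for the norm of $L^q(\pi)$. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Its mean-zero subspace is $L^2_0$, and $L^1_+$ is the nonnegative cone of $L^1(\pi)$. For nonzero $h\in L^1_+$ we put $[h]=h/\pi(h)-1$. Finally, $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants for large $n$.

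\section{Operator Splitting and Reordering for the WFR PDE}
\label{sec:split}

The WFR gradient flow of $\KL(\cdot\|\pi)$ is \cite{LLN}
\begin{equation}\label{eq:wfr}
\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi}\Big)-\mu_t\Big(\log\frac{\mu_t}{\pi}-\KL(\mu_t\|\pi)\Big).
\end{equation}
We use the standing assumption of \cite{CP} on the target, and allow any initial law in $\cD$.

\begin{assumption}\label{ass}
The target is a probability density $\pi=e^{-V}$, where $V\in C^2(\R^d)$ has bounded Hessian. For some $\alpha>0$ it satisfies the log-Sobolev inequality $2\alpha\,\KL(\mu\|\pi)\le\int|\nabla\log(\mu/\pi)|^2d\mu$.
\end{assumption}

Let $L=\Delta-\nabla V\cdot\nabla$ and $P_t=e^{tL}$. Two standard consequences of Assumption~\ref{ass} \cite[Chapter 5]{BGL} are that $\pi(e^{c|x|^2})<\infty$ for some $c>0$, and that
\begin{equation}\label{eq:hyper}
\|P_tf\|_2\le\|f\|_{1+e^{-2\alpha t}}.
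\end{equation}
The log-Sobolev inequality also makes $f^2$ uniformly integrable as $f$ ranges over a bounded subset of $H^1(\pi)$. With Rellich's theorem on balls, this shows that $H^1(\pi)$ embeds compactly in $L^2(\pi)$. Hence $P_t$ is compact for $t>0$, and $-L$ has discrete spectrum on $L^2_0$. We denote its distinct eigenvalues by
\[
0<\lambda_1<\lambda_2<\cdots,\qquad\lambda_k\to\infty .
\]

In terms of the ratio $h=\mu/\pi$, the W flow is $h\mapsto P_th$. Up to normalisation, the FR flow is
\[
F_sh=h^{e^{-s}}.
\]
A \emph{word} $\Sigma$ is a finite composition of operators $P_t$ and $F_s$ with $t,s\ge0$. Its \emph{budget} $(T,S)$ records the total W time and the total FR time. Since $\Sigma(ch)=c^{e^{-S}}\Sigma h$, normalisation can be postponed to the end.

In the same way, \eqref{eq:wfr} is the normalised form of $\partial_th=Lh-h\log h$. Call $h$ \emph{tame} if its values lie in $[1/M,M]$ for some $M$. Both flows preserve this range, and $x\log x$ is Lipschitz on it. So for tame $h$ the solution is given by the Lie--Trotter formula
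\begin{equation}\label{eq:trotter}
U_th=\lim_{n\to\infty}(F_{t/n}P_{t/n})^nh\quad\text{in }L^2(\pi).
\end{equation}
Part (b) of the next lemma shows that $U_t$ has a unique continuous extension to $L^1_+$. This extension is what we mean by the exact flow.

\begin{lemma}\label{lem:basic}
\textbf{Comparison and continuity.} Let $\Sigma$ be a word with budget $(T,S)$, and put $a=e^{-S}$. For $h,\tilde h\in L^1_+$ and $q\ge1$,
\[
\text{\rm(a)}\quad P_T(h^a)\le\Sigma h\le(P_Th)^a,\qquad\qquad
\text{\rm(b)}\quad\|\Sigma h-\Sigma\tilde h\|_{q/a}\le\|h-\tilde h\|_q^a .
\]
The same bounds hold for $U_t$, with $T=S=t$.
\end{lemma}

A \emph{scheme} of step size $\gamma>0$ is an operator $\cT$ which is either a word with budget $(\gamma,\gamma)$ or the exact flow $U_\gamma$. The schemes W-FR and FR-W of \cite{CP} are $F_\gamma P_\gamma$ and $P_\gamma F_\gamma$ respectively. With $h_0=\mu_0/\pi$, the iterates of a scheme are $\nu_n\propto\pi\,\cT^nh_0$. A \emph{reordering} of $\cT$ is a sequence
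\begin{equation}\label{eq:reorder}
\nu_n\propto\pi\,\cT^{\,n-n_0}\Sigma h_0,\qquad n\ge n_0,
\end{equation}
where $\Sigma$ is a word with budget $(n_0\gamma,n_0\gamma)$ and at most $2n_0$ factors. A reordering of W-FR thus spends the same time on each flow as W-FR, and uses no more operator evaluations.

We say that $(\nu_n)$ has \emph{rate} $r$ if $\KL(\nu_n\|\pi)\asymp e^{-rn\gamma}$. It has rate $\infty$ if the divergence decays faster than every exponential.

\begin{proposition}\label{prop:lin}
\textbf{Linearisation at the target.} Let Assumption~\ref{ass} hold and let $\cT$ be a scheme of step size $\gamma$. Put $B=e^{-\gamma}P_\gamma$ and $\xi=\tanh(\alpha\gamma)$.
\begin{enumerate}[label=(\alph*)]
\item For every nonzero $h\in L^1_+$, we have $\|[\cT^nh]\|\to0$.
\item If $g\in L^2_0$, $g\ge-1$ and $\|g\|\le1/2$, then $\big\|[\cT(1+g)]-Bg\big\|\le3\|g\|^{1+\xi}$.
\end{enumerate}
\end{proposition}

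Both statements are proved in Appendix~\ref{app:basic}.

\section{Splitting \& convergence rate: bivariate Gaussian case}
\label{sec:gauss}

The effect is already visible for Gaussians. Let $\pi=\mathcal N(0,C_\pi)$ with $C_\pi^{-1}=\mathrm{diag}(l_1,l_2)$ and $0<l_1<l_2$. Let $\mu_0=\mathcal N(0,C_0)$ with $E_0=C_0-C_\pi$ invertible, and put $\Gamma=C_\pi^{-1}+\frac12I$. By \cite[Lemma 3.1]{CP}, the covariance at time $t=n\gamma$ is
\begin{equation}\label{eq:cov}
C_\pi+e^{-t\Gamma}M_t^{-1}e^{-t\Gamma},\qquad M_t=E_0^{-1}+\Omega\,C_\pi^{-1}(I-e^{-2t\Gamma}).
\end{equation}
Here $\Omega=\mathrm{diag}(\omega(l_1),\omega(l_2))$, where
\[
\omega(l)=\frac1{1+2l}\ \ \text{(exact)},\qquad
\omega(l)=\frac{e^\gamma-1}{e^{\gamma(1+2l)}-1}\ \ \text{(W-FR)},\qquad
\omega(l)=\frac{e^\gamma-1}{e^\gamma-e^{-2\gamma l}}\ \ \text{(FR-W)}.
\]

\begin{proposition}\label{prop:gauss}
\textbf{Resonant step size.} Suppose that $\omega_*=-(E_0^{-1})_{22}/l_2$ lies in $(0,1)$ and differs from $\omega_0=1/(1+2l_2)$. Then the exact flow has rate $2+4l_1$. For some $\gamma>0$, the larger rate $2+2l_1+2l_2$ is attained by W-FR if $\omega_*<\omega_0$, and by FR-W if $\omega_*>\omega_0$.
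\end{proposition}

\begin{proof}
In all three cases $0\prec\Omega\prec I$. Hence $E_0M_\infty=\big(C_0+(\Omega^{-1}-I)C_\pi\big)\Omega C_\pi^{-1}$ is invertible. The $(1,1)$ and $(1,2)$ entries of the covariance error in \eqref{eq:cov} are
\[
e^{-(1+2l_1)t}\,\frac{l_2(\omega(l_2)-\omega_*)+O(e^{-(1+2l_2)t})}{\det M_t},
\qquad
-e^{-(1+l_1+l_2)t}\,\frac{(E_0^{-1})_{12}}{\det M_t},
\]
and the $(2,2)$ entry is $O(e^{-(1+2l_2)t})$. The divergence is comparable to the squared norm of this error. If $\omega(l_2)\ne\omega_*$, the $(1,1)$ entry dominates. If $\omega(l_2)=\omega_*$, the invertibility of $M_\infty$ forces $(E_0^{-1})_{12}\ne0$, and the $(1,2)$ entry dominates. Finally, as $\gamma$ goes from $0$ to $\infty$, the number $\omega(l_2)$ moves continuously from $\omega_0$ to $0$ for W-FR, and from $\omega_0$ to $1$ for FR-W.
\end{proof}

For example, take $l_1=1$, $l_2=l>1$ and $C_0=\left(\begin{smallmatrix}3&2\\2&3/2\end{smallmatrix}\right)$. Then $\omega_*=2/(l+2)$. The exact flow has rate $6$, while FR-W at its resonant step size has rate $4+2l$. Here $E_0$ is indefinite, so the example lies outside \cite[Proposition 3.2]{CP}.

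The mechanism is that the fast coordinate leaves an imprint on the slow one as it relaxes. The size of the imprint depends on how much FR time has already elapsed, and at resonance it cancels the slow error. In the general case, small spatial scales will play the role of the fast coordinate.

\section{Splitting \& convergence rate: log-Sobolev targets}
\label{sec:main}

\begin{thm}\label{thm:main}
\textbf{Rates attainable by reordering.} Let $\pi$ satisfy Assumption~\ref{ass} and let $\cT$ be any scheme, for instance W-FR, FR-W or the exact flow.
\begin{enumerate}[label=(\roman*)]
\item From every $\mu_0\in\cD$, the scheme and each of its reorderings have a rate in $\{2+2\lambda_k:k\ge1\}\cup\{\infty\}$.
\item The set of $\mu_0$ from which $\cT$ itself has rate $2+2\lambda_1$ is open and dense.
\item For every $k\ge1$, there is an open dense set of $\mu_0$ from which some reordering of $\cT$ has rate exactly $2+2\lambda_k$.
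\end{enumerate}
Moreover, there is a dense $G_\delta$ set $\mathcal G\subset\cD$, depending only on $d$, such that the reordering in (iii) exists for every $\mu_0\in\mathcal G$, every such $\pi$ and $\cT$, and every $k$.
\end{thm}

Parts (ii) and (iii) differ in the order of the quantifiers. A scheme fixed in advance generically has the same rate as the exact flow, while an ordering chosen for the instance can generically exceed any given rate.

The densities proportional to $e^{-|x|^2/2+w}$ with $w\in C_c^\infty$ are dense in $\cD$. So each open set in (iii) contains a dense family of smooth initial laws which satisfy Assumption~1 of \cite{CP}. The gain is also visible at fixed accuracy in high dimension.

\begin{corollary}
Fix $\pi$, $\gamma$ and $R>1$. For an open dense set of $\mu_0$ there is a reordering of W-FR with the following property. For the target $\pi^{\otimes N}$, the initial law $\mu_0^{\otimes N}$ and all large $N$, the exact flow needs more than $R$ times as many steps of length $\gamma$ to bring KL below $1$.
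\end{corollary}

\begin{proof}
Both operators, and hence the exact flow, act separately on each factor, and KL is additive. A sequence with rate $r$ therefore needs time $r^{-1}\log N+O(1)$. Apply (ii) to $U_\gamma$, and (iii) to W-FR with $1+\lambda_k>R(1+\lambda_1)$.
\end{proof}

\subsection{Invariant cones and the possible rates}

Fix $\pi$ and a scheme $\cT$ of step size $\gamma$. On $L^2_0$, the operator $B$ has eigenvalues $b_k=e^{-\gamma(1+\lambda_k)}$. Let $\Pi_k$ be the orthogonal projection onto the sum of the eigenspaces of $\lambda_1,\dots,\lambda_k$, with $\Pi_0=0$. Define
\[
\cC_k=\{g\in L^2_0:\|\Pi_kg\|>\|g-\Pi_kg\|\}.
\]
These cones are open, increase with $k$, and are preserved by every $P_t$. Note that $\cC_0=\emptyset$. For $k\ge1$, define $\delta_k\in(0,1/2)$ by
\[
3\delta_k^{\xi}=\tfrac14\min(1-b_1,\ b_k-b_{k+1}).
\]

\begin{lemma}\label{lem:cone}
Let $g\in L^2_0$ with $g\ge-1$ and $\|g\|\le\delta_k$, and put $g^+=[\cT(1+g)]$. Then $\|g^+\|\le\|g\|$. If also $g\in\cC_k$, then $g^+\in\cC_k$ and
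\begin{equation}\label{eq:rouche}
\|\Pi_kg^+-B\Pi_kg\|<\|B\Pi_kg\|.
\end{equation}
\end{lemma}

\begin{proof}
Put $e=\|g^+-Bg\|$. Proposition~\ref{prop:lin}(b) gives $e\le(1-b_1)\|g\|$, which proves the first claim. Now let $g\in\cC_k$ and $x=\|\Pi_kg\|$. Then $\|g\|\le2x$, so $e\le\frac12(b_k-b_{k+1})x$. Since $\|B\Pi_kg\|\ge b_kx$, this gives \eqref{eq:rouche}, and
\[
\|g^+-\Pi_kg^+\|<b_{k+1}x+e\le b_kx-e\le\|\Pi_kg^+\|.\qedhere
\]
\end{proof}

Every orbit $g_n=[\cT^nh]$ tends to $0$. By the lemma, for each $k$ it is either eventually inside $\cC_k$ or eventually outside it. The \emph{index} of $h$ is the least $k$ for which the orbit is eventually inside $\cC_k$, or $\infty$ if there is none.

\begin{lemma}\label{lem:index}
If $h$ has index $k<\infty$, then $\|g_n\|\asymp\|\Pi_kg_n\|\asymp b_k^n$ and the rate is $2+2\lambda_k$. If the index is $\infty$, then $\|g_n\|=O(b_k^n)$ for every $k$ and the rate is $\infty$.
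\end{lemma}

\begin{proof}
By Proposition~\ref{prop:lin}, $\|g_n\|$ eventually decays geometrically, so the tail of $\sum_n\|g_n\|^\xi$ is finite.

Suppose the orbit is eventually outside $\cC_{k-1}$. For large $n$, the quantity $y_n=\|g_n-\Pi_{k-1}g_n\|$ satisfies $\|g_n\|\le2y_n$, and hence $y_{n+1}\le(b_k+6\|g_n\|^\xi)y_n$. This gives $\|g_n\|=O(b_k^n)$.

Suppose the orbit is eventually inside $\cC_k$. For large $n$, the quantity $x_n=\|\Pi_kg_n\|>0$ satisfies $\|g_n\|\le2x_n$, and hence $x_{n+1}\ge(b_k-6\|g_n\|^\xi)x_n$. This gives $x_n\ge cb_k^n$ with $c>0$.

To pass to KL, recall that $\frac12\|g_n\|_1^2\le\KL(\nu_n\|\pi)\le\|g_n\|^2$. Approximating finitely many eigenfunctions in $L^2(\pi)$ by bounded functions gives a constant $M$ with $\|\Pi_kg\|\le M\|g\|_1+\frac14\|g\|$ for all $g$. Hence $\|g\|\le4M\|g\|_1$ on $\cC_k$.
\end{proof}

This proves Theorem~\ref{thm:main}(i), since a reordering is the orbit of $\Sigma h_0$. Part (ii) follows from an analytic continuation argument, given in Appendix~\ref{app:fixed}. For part (iii) we need a way to find an orbit of prescribed index.

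\begin{lemma}\label{lem:shoot}
\textbf{Shooting.} Let $k\ge2$, $t\ge0$, and let $\mathbb B$ be the closed unit ball in the range of $\Pi_{k-1}$. Let $z\mapsto g^z$ be continuous from $\mathbb B$ to $\cC_k$, with $g^z\ge-1$ and $\|g^z\|\le\min(\delta_{k-1},\delta_k)$. Suppose that $g^z\in\cC_{k-1}$ and $\langle g^z,z\rangle>0$ for $z\in\partial\mathbb B$. Then $1+P_tg^z$ has index $k$ for some $z\in\mathbb B$.
\end{lemma}

\begin{proof}
Put $g^z_n=[\cT^n(1+P_tg^z)]$ and $\Phi_n(z)=\Pi_{k-1}g^z_n$. These are continuous in $z$ by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:cone}, for all $n$ the norm bound persists, $g_n^z\in\cC_k$ on $\mathbb B$, and $g^z_n\in\cC_{k-1}$ on $\partial\mathbb B$.

On $\partial\mathbb B$, the segment from $\Phi_{n+1}$ to $B\Phi_n$ avoids $0$ by \eqref{eq:rouche}. The segment from $B\Phi_n$ to $\Phi_n$ avoids $0$ because $B$ is positive definite. For the same reason, so does the segment from $\Phi_0=P_t\Pi_{k-1}g^z$ to $\Pi_{k-1}g^z$. The segment from $\Pi_{k-1}g^z$ to $z$ avoids $0$ by hypothesis. Thus every $\Phi_n$ has Brouwer degree $1$, and vanishes at some $z_n\in\mathbb B$.

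In particular $g_n^{z_n}\notin\cC_{k-1}$. By forward invariance, $g_j^{z_n}\notin\cC_{k-1}$ for all $j\le n$. Let $z$ be a limit point of $(z_n)$. Since $\cC_{k-1}$ is open, $g^z_j\in\cC_k\setminus\cC_{k-1}$ for every $j$.
\end{proof}

\subsection{The ordering as a control}

We now produce the family $g^z$ from a single initial law. The FR flow flattens positive values of $h$ but leaves its zeros in place. A short W step fills small holes in the support, and replaces them by a factor equal to the local volume fraction of the support. If the holes are filled after FR time $s$, the logarithm of this factor gains a weight $e^s$ relative to the rest of $\log h$. Holes of widely separated sizes can be filled at different moments, so each size provides one control parameter.

To state the result, let $\varphi$ be the standard Gaussian density. Fix a sequence $(\psi_j)_{j\ge1}$ which is uniformly dense in the continuous functions vanishing at infinity. For $p\in[-1,1]^m$ put $\psi_p=\sum_{j=1}^mp_j\psi_j$. Let $\cV_m$ be the set of targets satisfying Assumption~\ref{ass} with
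\[
|\nabla V(x)|\le m(1+|x|),\qquad\pi(|x|^2)\le m.
\]
Each target belongs to $\cV_m$ for all large $m$.

Let $\cO_m$ be the set of $\mu_0\in\cD$ for which there exist $\theta\in(0,e^{-m^2})$, $T\le1$, numbers $\kappa_p>0$ and words
\[
\Sigma_p=F_{s_{m+1}(p)}P_{\tau_m}\cdots F_{s_1(p)}P_{\tau_0}F_{s_0(p)},\qquad p\in[-1,1]^m,
\]
such that $\kappa_p$ and $s_j(p)$ are continuous in $p$, every $\Sigma_p$ has budget $(T,\log(1/\theta))$, and
\begin{equation}\label{eq:steer}
\sup_{\pi\in\cV_m}\ \sup_{p}\ \Big\|\kappa_p\,\Sigma_p\frac{\mu_0}{\pi}-\Big(\frac{\varphi e^{\psi_p}}{\pi}\Big)^{\theta}\Big\|_1<\theta^m .
\end{equation}
The durations and the numbers $\kappa_p$ are not allowed to depend on $\pi$. In words, the ordering $\Sigma_p$ takes $\mu_0$ to the point that the FR flow would have reached from $\varphi e^{\psi_p}$.

\begin{proposition}\label{prop:steer}
\textbf{Steering.} For every $m\ge1$, the set $\cO_m$ is open and dense in $\cD$.
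\end{proposition}

The proof uses the following lemma, proved in Appendix~\ref{app:fill}. We write $\SW(\tau,\sigma)=\pi P_\tau(\sigma/\pi)$ for the W flow acting on Lebesgue densities.

\begin{lemma}\label{lem:fill}
\textbf{Filling holes.} Let $\cK\subset L^1(dx)$ be relatively compact, let $q:\R^d\to[0,1]$ be measurable, and let $\eta>0$ and $m\ge1$. There exist $\tau\in(0,\eta)$ and a Borel set $A$ such that, for all $\sigma\in\cK$ and $\pi\in\cV_m$,
\[
\|\SW(\tau,\sigma\one_A)-\sigma q\|_{L^1(dx)}\le\eta,\qquad\Big|\int\sigma(\one_A-q)\,dx\Big|\le\eta .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:steer}]
By Lemma~\ref{lem:basic}(b), moving $\mu_0$ by $\delta$ in $L^1(dx)$ changes the left side of \eqref{eq:steer} by at most $\delta^\theta\max_p\kappa_p$. So $\cO_m$ is open. For density, it suffices to approximate a probability density $\rho=\varphi e^w$ with $w$ bounded.

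\emph{Step 1: the controls.} Put
\[
c_0=1,\qquad c_j=3j+p_j\quad(1\le j\le m),\qquad c_{m+1}=3m+2,
\]
so that $\frac14\le c_j/c_{j+1}\le1$. Choose constants $K_j\ge0$ such that the bounded functions
\[
f_0=K_0+w+\sum_{j=1}^m3j\,\psi_j,\qquad f_j=K_j-\psi_j\quad(1\le j\le m)
\]
are nonnegative. They do not depend on $p$, and
\begin{equation}\label{eq:algebra}
w-\sum_{j=0}^mc_jf_j=\psi_p-\sum_{j=0}^mc_jK_j .
\end{equation}
Fix $\varepsilon\in(0,e^{-m^2})$. Set $q_j=e^{-\varepsilon f_j}$, $s_0=\log(1/\varepsilon)$ and $s_{j+1}=\log(c_{j+1}/c_j)$. The total FR time is $\log(1/\theta)$ with $\theta=\varepsilon/(3m+2)$, whatever the value of $p$.

\emph{Step 2: the holes.} For Borel sets $A_0,\dots,A_m$, and with $A_{m+1}=\R^d$, define
\[
G_j=\Big(\frac\rho\pi\,\exp\Big(-\sum_{i<j}c_if_i\Big)\Big)^{\varepsilon/c_j}\prod_{j<i\le m}\one_{A_i},\qquad0\le j\le m+1 .
\]
Indicator functions are unchanged by positive powers, so
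\begin{equation}\label{eq:ideal}
F_{s_{j+1}}(G_jq_j)=G_{j+1}\one_{A_{j+1}} .
\end{equation}
Fix $\eta\in(0,1/(m+1))$. We choose $(\tau_j,A_j)$ in the order $j=m,m-1,\dots,0$, which is possible because $G_j$ involves only the sets $A_i$ with $i>j$.

The set $\cV_m$ is tight and bounded in $W^{1,1}(\R^d)$, hence relatively compact in $L^1(dx)$. The map $(\pi,a)\mapsto\pi^{1-a}\rho^a$ is continuous from $\cD\times(0,1)$ to $L^1(dx)$, by H\"older's inequality and dominated convergence. It follows that
\[
\cK_j=\{\rho\}\cup\{\pi G_j:\pi\in\cV_m,\ p\in[-1,1]^m\}
\]
is relatively compact. Lemma~\ref{lem:fill}, applied to $\cK_j$ and $q_j$, gives $\tau_j<\eta$ and $A_j$ such that, for all $\pi\in\cV_m$ and all $p$,
\begin{equation}\label{eq:filled}
\|P_{\tau_j}(G_j\one_{A_j})-G_jq_j\|_1\le\eta,\qquad\rho(A_j^c)\le\varepsilon\sup f_j+\eta .
\end{equation}
The total W time is at most $1$.

\emph{Step 3: the error.} Let $A=\bigcap_jA_j$. Put $X_0=F_{s_0}(\rho\one_A/\pi)=G_0\one_{A_0}$ and $X_{j+1}=F_{s_{j+1}}P_{\tau_j}X_j$. By \eqref{eq:ideal}, \eqref{eq:filled} and Lemma~\ref{lem:basic}(b), the errors $e_j=\|X_j-G_j\one_{A_j}\|_1$ satisfy
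\[
e_0=0,\qquad e_{j+1}\le(e_j+\eta)^{c_j/c_{j+1}} .
\]
Hence $e_{m+1}\to0$ as $\eta\to0$, uniformly in $\pi$ and $p$. By \eqref{eq:algebra},
\[
G_{m+1}=e^{-\theta\sum_jc_jK_j}\,(\varphi e^{\psi_p}/\pi)^\theta .
\]
Take $\mu_0=\rho\one_A/\rho(A)$ and $\kappa_p=\rho(A)^\theta e^{\theta\sum_jc_jK_j}$. The norm in \eqref{eq:steer} is then at most $e^{\sum_jK_j}e_{m+1}$. So $\mu_0\in\cO_m$ once $\eta$ is small enough in terms of $\varepsilon$. Finally,
\[
\|\mu_0-\rho\|_{L^1(dx)}=2\rho(A^c)\le2\sum_{j=0}^m(\varepsilon\sup f_j+\eta),
\]
which can be made arbitrarily small.
\end{proof}

\subsection{Acceleration by reordering}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and of the last assertion]
Fix $\pi$, $\cT$ and $k$. We show that for large $m$ the required reordering exists for every $\mu_0\in\cO_m$. Part (iii) then follows from Proposition~\ref{prop:steer}. The last assertion follows from Baire's theorem, with $\mathcal G=\bigcap_m\cO_m$.

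Let $\phi_1,\dots,\phi_r$ be an orthonormal basis of the range of $\Pi_{k-1}$, and let $\mathbb B$ be its closed unit ball. Let $\phi_*$ be a unit eigenfunction for $\lambda_k$. The function $\ell=\log(\varphi/\pi)$ grows at most quadratically, so it lies in $L^2(\pi)$. Every ball of $L^2(\pi)$ contains $\psi_j$ for infinitely many $j$. We can therefore choose distinct indices $j_0,\dots,j_r$ with
\[
\|\ell+\psi_{j_0}-\tfrac12\phi_*\|+\sum_{i=1}^r\|\psi_{j_i}-\phi_i\|\le\tfrac1{20}.
\]
For $z\in\mathbb B$ put $f^z=\ell+\psi_{j_0}+\sum_{i=1}^r\langle z,\phi_i\rangle\psi_{j_i}$. Then
\begin{equation}\label{eq:fz}
\|f^z-z-\tfrac12\phi_*\|\le\tfrac1{20},\qquad|f^z(x)|\le C(1+|x|^2).
\end{equation}
Here and below, $C$ does not depend on $z$, $m$ or $\mu_0$.

Let $m\ge\max(j_0,\dots,j_r,2e^{1+\gamma})$ be such that $\pi\in\cV_m$. Then $f^z=\ell+\psi_{p(z)}$ for an affine map $p:\mathbb B\to[-1,1]^m$. Let $\mu_0\in\cO_m$, with $\theta$, $T$, $\kappa_p$ and $\Sigma_p$ as in \eqref{eq:steer}. Choose $s\in[1,1+\gamma)$ such that $\log(1/\theta)+s=n_0\gamma$ for an integer $n_0$, and put
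\[
\vartheta=\theta e^{-s},\qquad H^z=F_s\big(\kappa_{p(z)}\Sigma_{p(z)}h_0\big),\qquad g^z=[H^z].
\]
The map $(s',h)\mapsto F_{s'}h$ is continuous in $L^1_+$, and $e^s>2$. So Lemma~\ref{lem:basic}(b) shows that $z\mapsto g^z$ is continuous in $L^2(\pi)$. The same lemma and \eqref{eq:steer} give
\[
\|H^z-e^{\vartheta f^z}\|\le\theta^{me^{-s}}\le\theta^2\le C\vartheta^2 .
\]
Recall that $\vartheta<e^{-m^2}$. For large $m$, the growth bound in \eqref{eq:fz} and the Gaussian tails of $\pi$ give $\|e^{\vartheta f^z}-1-\vartheta f^z\|\le C\vartheta^2$. After normalising, $\|g^z-\vartheta(f^z-\pi(f^z))\|\le C\vartheta^2$. For large $m$ we conclude that
\begin{equation}\label{eq:gz}
\|\vartheta^{-1}g^z-z-\tfrac12\phi_*\|\le\tfrac1{10},\qquad\|g^z\|\le2\vartheta\le\min_{j\le k}\delta_j .
\end{equation}

By \eqref{eq:gz}, $\|\Pi_kg^z\|\ge0.4\,\vartheta$ and $\|g^z-\Pi_kg^z\|\le0.1\,\vartheta$, so $g^z\in\cC_k$ on $\mathbb B$. When $\|z\|=1$,
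\[
\|\Pi_{k-1}g^z\|\ge\langle g^z,z\rangle\ge0.9\,\vartheta>0.6\,\vartheta\ge\|g^z-\Pi_{k-1}g^z\| .
\]
Put $t=n_0\gamma-T\ge0$. If $k\ge2$, Lemma~\ref{lem:shoot} gives $z$ such that $1+P_tg^z$ has index $k$. If $k=1$, then $\mathbb B=\{0\}$ and the same conclusion follows from Lemma~\ref{lem:cone}.

The function $1+P_tg^z$ is proportional to $\Sigma h_0$, where $\Sigma=P_tF_s\Sigma_{p(z)}$. This word has budget $(n_0\gamma,n_0\gamma)$. After merging two adjacent FR steps it has $2m+4$ factors. Since $n_0\gamma>m^2$, this is at most $2n_0$ for large $m$. By Lemma~\ref{lem:index}, the reordering \eqref{eq:reorder} has rate $2+2\lambda_k$.
\end{proof}

\subsection{Tuning only the step size}
\label{sec:step}

Removing one mode takes one parameter, and the step size can serve as that parameter. The resonance of Section~\ref{sec:gauss} thus has a general counterpart for the unmodified FR-W scheme. The proof is in Appendix~\ref{app:step}.

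\begin{proposition}\label{prop:step}
\textbf{Resonant step size, general targets.} Let Assumption~\ref{ass} hold and suppose that $\lambda_1$ is a simple eigenvalue. For an open dense set of $\mu_0$, there is a step size for which FR-W has rate at least $2+2\lambda_2$.
\end{proposition}

\subsection{The role of fine structure}
\label{sec:fine}

Our construction uses initial laws with deep, narrow holes. The next bound shows that a large rate does require either high contrast or rapid oscillation in $\mu_0/\pi$.

\begin{proposition}\label{prop:limit}
\textbf{Speed limit.} Let Assumption~\ref{ass} hold, and let $h_0\in H^1(\pi)$ be tame and non-constant. Every scheme and every reordering has rate at most
\[
2+2\Big(\frac{\sup h_0}{\inf h_0}\Big)^2\,\frac{\pi(|\nabla h_0|^2)}{\Var_\pi(h_0)} .
\]
\end{proposition}

If $h_0$ is a small perturbation of $1$ by a high truncation of a first eigenfunction, this bound is below $2+2\lambda_2$. So the open dense set in Theorem~\ref{thm:main}(iii) cannot be replaced by all of $\cD$.

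Fine structure is present in any cloud of particles. For clouds drawn from a tempered target it gives an unbounded gain at a fixed time, with a step size that depends only on the temperature.

\begin{proposition}\label{prop:cloud}
\textbf{Tempered particle clouds.} Let Assumption~\ref{ass} hold, let $\beta\in(0,1)$, and let $X_1,X_2,\dots$ be independent with law $\pi_\beta\propto\pi^\beta$. Let $\mu_0^N$ be uniform on a union of disjoint balls centred at $X_1,\dots,X_N$, with common radius $r_N\to0$. Almost surely, the following limits hold in total variation as $N\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item The result of one FR-W step of size $\gamma=\log(1/\beta)$ from $\mu_0^N$ converges to $\pi$.
\item For every $t>0$, the exact flow from $\mu_0^N$ at time $t$ converges to the exact flow from $\pi_\beta$ at time $t$, which differs from $\pi$.
\end{enumerate}
\end{proposition}

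In (a), the FR step acts on the cloud as the importance reweighting used in tempering \cite{DDJ}. The exact flow loses this effect because it smooths the cloud at once. Both propositions are proved in Appendix~\ref{app:fine}.

\section{Conclusion \& Future Work}

We have identified the finite exponential rates that reordering a WFR splitting can produce. They are the numbers $2+2\lambda_k$, and from a generic initial law all of them occur. The acceleration found in \cite{CP} is therefore unbounded for every target satisfying Assumption~\ref{ass}, with no log-concavity or covariance condition.

The result concerns exact operators in model time, and it does not give a sampling algorithm. The accelerating durations depend on the instance and are obtained from a degree argument. Theorem~\ref{thm:main}(ii) shows that no single scheme improves the rate on an open set of initial laws. Genericity is meant in total variation, and Proposition~\ref{prop:limit} limits the gain from any fixed regular initial law.

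Two questions remain. One is whether a useful part of the gain can be obtained by choosing durations adaptively from particle estimates of the slow modes. The other is whether the rate $\infty$ can occur for some $\mu_0\ne\pi$. We have excluded it only under the hypotheses of Proposition~\ref{prop:limit}.

\appendix

\section{Proofs of the operator estimates}
\label{app:basic}

\subsection{Proof of Lemma~\ref{lem:basic}}

Both operators preserve order, and Jensen's inequality gives $P_tF_sh\le F_sP_th$. Exchanging neighbouring factors one pair at a time proves (a).

The operator $P_t$ is a contraction on every $L^q(\pi)$. For $b\in(0,1]$, the inequality $|x^b-y^b|\le|x-y|^b$ gives $\|h^b-\tilde h^b\|_{q/b}\le\|h-\tilde h\|_q^b$. Composing these bounds proves (b).

For tame functions, both bounds pass to $U_t$ by \eqref{eq:trotter}. The truncations $\min(\max(h,1/M),M)$ converge to $h$ in $L^1(\pi)$ and do not increase $|h-\tilde h|$. Passing to almost everywhere convergent subsequences and using Fatou's lemma extends both bounds to $L^1_+$. \qed

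\subsection{Proof of Proposition~\ref{prop:lin}}

(a) By Lemma~\ref{lem:basic}(a) and the positivity of the transition density, $\cT h>0$ almost everywhere. We may therefore assume that $h>0$ and $\pi(h)=1$. For $n\gamma\ge\log2$, Lemma~\ref{lem:basic}(b) with $\tilde h=0$ gives $\|\cT^nh\|\le1$. Lemma~\ref{lem:basic}(a) and dominated convergence give $\pi(\cT^nh)\ge\pi(h^{e^{-n\gamma}})\to1$. Hence
\[
\|[\cT^nh]\|^2=\frac{\|\cT^nh\|^2}{\pi(\cT^nh)^2}-1\to0 .
\]

(b) Put $a=e^{-\gamma}$. For $x\ge-1$,
\[
0\le1+ax-(1+x)^a\le\min(|x|,x^2)\le|x|^{1+\xi}.
\]
For $x\ge0$ this follows from Taylor's formula and $(1+x)^a\ge1$. For $x\le0$, the binomial series writes the difference as $\sum_{j\ge2}a_j|x|^j$ with $a_j\ge0$ and $\sum_ja_j=1-a$.

By Lemma~\ref{lem:basic}(a), the remainder $r=1+Bg-\cT(1+g)$ therefore satisfies $0\le r\le P_\gamma(|g|^{1+\xi})$. Since $(1+\xi)(1+e^{-2\alpha\gamma})=2$, the bound \eqref{eq:hyper} gives $\|r\|\le\|g\|^{1+\xi}\le1/2$. Finally,
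\[
[\cT(1+g)]-Bg=\frac{\pi(r)Bg-(r-\pi(r))}{1-\pi(r)},
\]
and the right side has norm at most $3\|r\|$. \qed

\subsection{Proof of Lemma~\ref{lem:fill}}
\label{app:fill}

Let $k_\tau$ be the density of $\mathcal N(0,2\tau I)$, and let $(W_s)$ be a standard Brownian motion. For $\pi\in\cV_m$, Girsanov's theorem and Pinsker's inequality give
\begin{equation}\label{eq:girsanov}
\|\SW(\tau,\delta_x)-k_\tau(\cdot-x)\|_{L^1(dx)}^2\le\frac12\int_0^\tau\mathbb E|\nabla V(x+\sqrt2W_s)|^2ds\le m^2\tau(1+|x|^2+d\tau).
\end{equation}
The left side is also at most $4$, and $\cK$ is bounded and tight. So for small $\tau<\eta$,
\[
\|\SW(\tau,\sigma\one_A)-k_\tau*(\sigma\one_A)\|_{L^1(dx)}\le\eta/3
\]
for all $\sigma\in\cK$, $\pi\in\cV_m$ and Borel sets $A$. By relative compactness, we can also arrange that $\|k_\tau*(\sigma q)-\sigma q\|_{L^1(dx)}\le\eta/3$ on $\cK$. Fix such a $\tau$.

Partition $\R^d$ into cubes of side $1/n$. Let $A^n$ meet each cube $Q$ in a set of measure $\int_Qq\,dx$. Then $\one_{A^n}\to q$ weakly-$*$ in $L^\infty$. For each $\sigma$, the functions $k_\tau*(\sigma(\one_{A^n}-q))$ tend to $0$ pointwise and are dominated by $k_\tau*|\sigma|$, so they tend to $0$ in $L^1(dx)$. These maps are linear contractions in $\sigma$, so the convergence is uniform on $\cK$.

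Take $A=A^n$, with $n$ so large that these norms are at most $\eta/3$. This proves the first bound. The second holds because convolution with $k_\tau$ preserves integrals. \qed

\section{Rates of fixed schemes}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
\label{app:fixed}

The function $h_0$ has index $1$ if and only if $g_n\in\cC_1$ and $\|g_n\|<\delta_1$ for some $n$ with $n\gamma\ge\log2$. For such $n$, the map $\mu_0\mapsto g_n\in L^2(\pi)$ is continuous by Lemma~\ref{lem:basic}(b). So the set is open.

For density it suffices to approximate a tame $h$. Choose a bounded $f\in\cC_1$. By Lemma~\ref{lem:cone}, $\tilde h=1+\varepsilon f$ is tame and has index $1$ for small $\varepsilon>0$. Rescale $h$ and $\tilde h$ to take values in $[c,1]$ with $c>0$. Let $\mathcal N\subset\mathbb C$ be the open $c/2$-neighbourhood of $[0,1]$, and put
\[
h_z=(1-z)h+z\tilde h\quad(z\in\mathcal N),\qquad\Delta(r)=\{\zeta\in\mathbb C:|\zeta-1|\le1-r\}.
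\]
Then $h_z$ takes values in $\Delta(c/2)$.

A W step of length $t$ preserves the set of functions with values in $\Delta(r)$. It multiplies the standard deviation $\|u-\pi(u)\|$ by at most $e^{-\lambda_1t}$. For $a\in(0,1]$, the power series of $1-(1-w)^a$ has nonnegative coefficients. Hence $\zeta\mapsto\zeta^a$ maps $\Delta(r)$ into $\Delta(r^a)$. Its Lipschitz constant there is at most $a\,r^a/r$, so an FR step multiplies the standard deviation by at most this amount. The factors $r^a/r$ telescope along a word. For a word $\Sigma$ with budget $(t,t)$, the map $z\mapsto\Pi_1\Sigma h_z$ is therefore holomorphic on $\mathcal N$, and
\[
\|\Pi_1\Sigma h_z\|\le(2/c)\,e^{-(1+\lambda_1)t}.
\]

It follows that the functions $u_n(z)=b_1^{-n}\Pi_1\cT^nh_z$, defined for $z\in[0,1]$, extend holomorphically to $\mathcal N$ with the common bound $2/c$. When $\cT=U_\gamma$, this uses \eqref{eq:trotter} and Vitali's theorem.

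For $z\in[0,1]$ we have $\pi(\cT^nh_z)\in[c,1]$. So, by Lemma~\ref{lem:index}, $u_n(z)\to0$ if and only if $h_z$ has index greater than $1$. If this held for all small $z>0$, Vitali's theorem would give $u_n(1)\to0$, which contradicts the choice of $\tilde h$. Hence $h_z$ has index $1$ for arbitrarily small $z>0$. \qed

\subsection{Proof of Proposition~\ref{prop:step}}
\label{app:step}

Let $\phi$ span the first eigenspace, and split $\cC_1$ into $\cC^\pm=\{g\in\cC_1:\pm\langle g,\phi\rangle>0\}$. For $\gamma>1$ and $n\ge1$, the FR-W iterate $g_n\in L^2(\pi)$ is jointly continuous in $(\mu_0,\gamma)$. The radius $\delta_1=\delta_1(\gamma)$ is also continuous.

Let $\mathcal A^\pm$ be the set of $(\mu_0,\gamma)\in\cD\times(1,\infty)$ such that $g_n\in\cC^\pm$ and $\|g_n\|<\delta_1(\gamma)$ for some $n\ge1$. These two sets are open, and their union is the set of pairs with index $1$. They are disjoint, because \eqref{eq:rouche} preserves the sign of $\langle g_n,\phi\rangle$.

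Let $\mathcal U$ be the open set of $\mu_0$ for which $\{\mu_0\}\times(1,\infty)$ meets both $\mathcal A^+$ and $\mathcal A^-$. For $\mu_0\in\mathcal U$, connectedness gives a step size with index at least $2$. It remains to show that $\mathcal U$ is dense.

It suffices to approximate a density $\pi e^w$ with $w$ bounded and $\langle w,\phi\rangle\ne0$. For large $\gamma_0$, the function $v=P_{\gamma_0}(w-\pi(w))$ lies in $\cC_1$. Put $q=\exp(-e^{-\gamma_0}(w+\sup|w|))\in(0,1]$. As $\gamma\to\gamma_0$, we have in $L^2(\pi)$
\[
\big[P_\gamma(q\,F_\gamma e^w)\big]=(e^{-\gamma}-e^{-\gamma_0})\,(v+o(1)).
\]
Fix two values of $\gamma$ close to $\gamma_0$, one on each side. The two resulting functions lie in opposite halves of $\cC_1$ and have norm less than $\delta_1(\gamma)$.

Let $\one_{A^n}\to q$ weakly-$*$, as in Appendix~\ref{app:fill}. Since $P_\gamma$ is compact, the same two statements hold for large $n$ with $\one_{A^n}$ in place of $q$. Now $\one_{A^n}F_\gamma e^w=F_\gamma(\one_{A^n}e^w)$, so the law $\pi e^w$ conditioned on $A^n$ belongs to $\mathcal U$. The probability of $A^n$ tends to $\pi(e^wq)$, which is arbitrarily close to $1$ for large $\gamma_0$. \qed

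\section{Regular initial laws and particle clouds}
\label{app:fine}

\subsection{Proof of Proposition~\ref{prop:limit}}

Rescale $h_0$ to take values in $[c,1]$, with $c=\inf h_0/\sup h_0$. Put $Q(h)=\pi(|\nabla h|^2)/\Var_\pi(h)$. By the spectral theorem, a W step of length $t$ does not increase $Q$, and it multiplies the variance by at least $e^{-2Qt}$.

On $[r,1]$, the derivative of $x^a$ lies between $a$ and $a\,r^a/r$. So an FR step with exponent $a$ multiplies the variance by at least $a^2$ and $Q$ by at most $(r^a/r)^2$. It also replaces the lower bound $r$ by $r^a$. The factors telescope, so $Q\le c^{-2}Q(h_0)$ along any word. For a word with budget $(t,t)$ we obtain
\[
\|[\Sigma h_0]\|^2\ge\Var_\pi(\Sigma h_0)\ge e^{-2(1+c^{-2}Q(h_0))t}\,\Var_\pi(h_0).
\]
By \eqref{eq:trotter}, the same holds when part of the time is spent on the exact flow. Lemma~\ref{lem:index} completes the proof. \qed

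\subsection{Proof of Proposition~\ref{prop:cloud}}

First, $V(x)\to\infty$ as $|x|\to\infty$. Indeed, the Hessian bound gives $V\le V(x)+C$ on half of the unit ball around $x$, and $e^{-V}$ is integrable. In particular $\pi$ is bounded. By H\"older's inequality and the Gaussian tails of $\pi$, the law $\pi_\beta$ is well defined and has a finite second moment. Almost surely, $\mu_0^N\to\pi_\beta$ weakly with bounded second moments.

Next, if probability densities $\sigma_N$ converge weakly to $\sigma$, then
\begin{equation}\label{eq:weakstrong}
\|\SW(t,\sigma_N)-\SW(t,\sigma)\|_{L^1(dx)}\to0\qquad\text{for every }t>0 .
\end{equation}
To see this, note that $k_\tau*\sigma_N\to k_\tau*\sigma$ in $L^1(dx)$ by Scheff\'e's lemma. By \eqref{eq:girsanov} and tightness, the upper limit of the norm in \eqref{eq:weakstrong} therefore tends to $0$ as $t\to0$. It is also non-increasing in $t$, so it vanishes.

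(a) The density $\mu_0^N$ is constant on its support. The FR step thus gives a density proportional to $\pi^{1-\beta}\mu_0^N$. Since $\pi^{1-\beta}$ is bounded and continuous, this converges weakly to $\pi$. Now apply \eqref{eq:weakstrong}.

(b) Let $\mu=h\pi\in\cD$ have second moment $m_2$, and let $s\le1$. Girsanov's theorem gives $\KL(\SW(s,\delta_x)\|k_s(\cdot-x))\le C(1+|x|^2)$. We also have $\log(k_s(y-x)/\pi(y))\le\frac d2\log(1/s)+C(1+|y|^2)$. By convexity of KL,
\[
\pi(P_sh\log P_sh)\le C\big(1+m_2+\log(1/s)\big).
\]
Let $h^M=\min(\max(h,1/M),M)$. Lemma~\ref{lem:basic}(a) gives $U_sh^M\le1+P_sh$. For $\tau\le1$, Duhamel's formula then yields
\[
\|U_\tau h^M-P_\tau h^M\|_1\le\int_0^\tau\|U_sh^M\log U_sh^M\|_1\,ds\le C\tau\big(1+m_2+\log(1/\tau)\big).
\]
Letting $M\to\infty$ gives the same bound for $h$.

Apply this to $h_N=\mu_0^N/\pi$ and to $h_\infty=\pi_\beta/\pi$. With \eqref{eq:weakstrong}, it shows that $\limsup_N\|U_\tau h_N-U_\tau h_\infty\|_1$ tends to $0$ as $\tau\to0$. Since $U_t=U_{t-\tau}U_\tau$, Lemma~\ref{lem:basic}(b) gives $U_th_N\to U_th_\infty$ in $L^1(\pi)$.

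Finally, $U_th_\infty\ge P_t(h_\infty^{e^{-t}})$, and $h_\infty\propto e^{(1-\beta)V}$ tends to infinity at infinity. The drift is Lipschitz, so two Langevin diffusions driven by the same noise and started at $x$ and $0$ are at distance at least $e^{-Ct}|x|$ at time $t$. Hence $P_t(h_\infty^{e^{-t}})(x)\to\infty$ as $|x|\to\infty$, and $U_th_\infty$ is not constant. \qed

\end{document}
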